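# On convexity and duality in Lyapunov type problems with smooth controls and discontinuous integrands

Claude

*Autonomous unpublished manuscript*

Lyapunov type problems with equality constraints and bounded Borel integrands are studied on Denjoy–Carleman classes of controls on $[0,1]$. Fritz John duality holds for all such problems if and only if the class is not quasianalytic, and in both cases the possible ranges of the integral functionals are determined. The proof uses smooth cut-off functions that move continuously in Ekeland's metric; in $C^r$ the critical Hölder exponent of such a motion is $1/(1+r)$. Under integrable bounds, it also gives Kuhn–Tucker and Pontryagin type conditions for smooth controls, without continuity of the data in the control variable.

## 1 Introduction

In [2] E.J. Balder developed a duality theory for Lyapunov type problems. A model case is

$$(P)\qquad \inf_{u\in\mathcal U}\{I_{f_0}(u): I_{f_1}(u)=\gamma_1,\dots,I_{f_m}(u)=\gamma_m\},\qquad I_f(u):=\int_0^1 f(t,u(t))\,dt,$$

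where the $f_i$ are bounded Borel functions on $[0,1]\times\mathbb R$. Unlike the earlier treatment in [1], this theory needs no continuity of the integrands. It does need $\mathcal U$ to be *decomposable*, that is, to contain the bounded measurable functions and to be stable under concatenation along measurable sets.

**Theorem 1.1 ([2])** *If $\mathcal U$ is decomposable and $\hat u$ solves $(P)$, there is $\lambda\ne0$ with $\lambda_0\ge0$ such that $\hat u(t)$ minimizes $\sum_i\lambda_if_i(t,\cdot)$ for a.e. $t$.*

See also Giner [7]. Decomposability excludes all classes of smooth controls. Such classes can be handled when the data are continuous in the control, as with Warga's abundant sets [12]. Kalogerias and Pougkakiotis [10] prove strong duality on densely decomposable sets, again under a continuity assumption. Barthakur and Chamon [3] consider equality constraints, motivated in part by indicator integrands. Their exact duality is for decomposable classes, and their estimates for other classes assume Lipschitz integrands.

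We know of no earlier result that allows smooth controls, Borel integrands and equality constraints together. The difficulty is that an equality must be met exactly. The usual way to meet it is to move switching points and apply Brouwer's theorem. But translating a smoothed switch changes the control throughout the transition layer, and a Borel integrand need not respond continuously. Example 4.2 shows that approximate concatenations alone do not give duality.

Here we determine how much smoothness duality can tolerate. Let $M=(M_k)$ be a positive sequence with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$. The Denjoy–Carleman class $C\{M\}$ consists of the real $u\in C^\infty[0,1]$ such that $\|u^{(k)}\|_\infty\le cB^kM_k$ for some $c,B$ and all $k$. By the Denjoy–Carleman theorem [9, Theorem 1.3.8], it contains a nonzero function with a zero of infinite order if and only if

$$\sum_{k\ge1}M_{k-1}/M_k<\infty.\tag{1.1}$$

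Otherwise the class is *quasianalytic*. The Gevrey sequences $(k!)^\sigma$, $\sigma>1$, satisfy (1.1), and the analytic sequence $k!$ does not.

A set $R\subset\mathbb R^n$ is *nearly convex* if it contains $\operatorname{ri}\operatorname{co}R$, the relative interior of its convex hull. A *multiplier* for $\hat u$ is a vector $\lambda\neq0$ with $\lambda_0\ge0$ such that $\hat u$ minimizes $\sum_i\lambda_iI_{f_i}$ over $\mathcal U$.

**Theorem 1.2** *Let $\mathcal U=C\{M\}$, and consider the ranges $I_f(\mathcal U)$ for all bounded Borel $f:[0,1]\times\mathbb R\to\mathbb R^n$.*

*(i) If (1.1) holds, these ranges are exactly the nonempty bounded nearly convex Suslin subsets of $\mathbb R^n$. Every optimal solution of every problem $(P)$ has a multiplier.*

*(ii) If (1.1) fails, these ranges are exactly the nonempty bounded Suslin subsets of $\mathbb R^n$. Some problem $(P)$ with $m=1$ has an optimal solution without a multiplier.*

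The main assertion is the near convexity in (i), which is proved in a more general form in section 2. The new ingredient is Lemma 2.5. Once it is available, we follow the classical scheme of chattering and fixed points [12]. Section 3 derives optimality conditions, also for nonlinear control systems. Section 4 completes the proof of Theorem 1.2 and finds the critical Hölder exponent for variations of $C^r$ controls. It also shows that, on a Fréchet space of controls, approximate convexity for all bounded integrands implies near convexity.

## 2 Duality for Lyapunov type problems with smooth controls

Let $T=[0,1]$, with Lebesgue $\sigma$-algebra $\mathcal T$ and Lebesgue measure $\mu$. Let $S\subset\mathbb R^d$ be closed and convex. A nonempty set $\mathcal U$ of measurable functions from $T$ to $S$ is *smoothly decomposable* if there is a sequence $M$ satisfying (1.1) such that

$$\sum_{j=0}^J\phi_ju_j\in\mathcal U\quad\text{whenever } u_j\in\mathcal U,\ \phi_j\in C\{M\},\ \phi_j\ge0,\ \sum_j\phi_j=1.$$

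This is a variant of the stability under partitions of unity used by Bouchitté and Valadier [4].

**Example 2.1** *The $S$-valued functions with components in $C^k$, $0\le k\le\infty$, form a smoothly decomposable set. The same is true for Sobolev spaces, and for $C\{M\}$ under (1.1). Values at finitely many points may also be prescribed.*

A $\mathcal T\times\mathcal B(S)$-measurable function $f:T\times S\to\mathbb R^n$ is *admissible* if for all $u_0,\dots,u_J\in\mathcal U$ there is $a\in L^1$ such that

$$|f(t,s)|\le a(t)\quad\text{for } s\in\operatorname{co}\{u_0(t),\dots,u_J(t)\}.\tag{2.1}$$

For bounded controls this includes all locally bounded Borel integrands. The condition is stronger than the integrability hypothesis of [2], which would not suffice here (Example 4.3).

For admissible real $f_0,\dots,f_m$ consider

$$(P_L)\qquad \inf_{u\in\mathcal U}\{I_{f_0}(u):I_{f_i}(u)\bowtie\gamma_i,\ i=1,\dots,m\}.$$

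As in [2], $\bowtie$ stands for $\le$ when $i\le m'$ and for $=$ when $i>m'$.

**Theorem 2.2 (Lyapunov type convexity)** *If $\mathcal U$ is smoothly decomposable and $f$ is admissible, then $I_f(\mathcal U)$ is nearly convex.*

**Theorem 2.3 (Fritz John type duality)** *Let $\mathcal U$ be smoothly decomposable, let the $f_i$ be admissible, and let $\hat u$ solve $(P_L)$. Then there is a nonzero $\lambda\in\mathbb R_+^{m'+1}\times\mathbb R^{m-m'}$ such that, with $\ell:=\sum_i\lambda_if_i$,*

$$\lambda_i(I_{f_i}(\hat u)-\gamma_i)=0\quad\text{for } i=1,\dots,m',\tag{2.2}$$

$$\text{for every } v\in\mathcal U,\qquad \ell(t,\hat u(t))\le\ell(t,v(t))\ \text{ a.e.}\tag{2.3}$$

The next example shows what Theorem 2.2 says when $n=1$.

**Example 2.4** *Let $G\subset[0,1]\times\mathbb R$ be any Borel set. The times $\mu\{t:(t,u(t))\in G\}$ that the graphs of $C^\infty$ functions spend in $G$ form an interval. For analytic functions and $G=[0,1]\times\{0\}$, only the times $0$ and $1$ occur.*

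The proofs use Ekeland's metric [6],

$$\rho(u,v):=\mu\{t:u(t)\ne v(t)\}.$$

For controls with values in the hull in (2.1) we have $|I_f(u)-I_f(v)|\le2\int_{\{u\ne v\}}a$. Thus $I_f$ is $\rho$-continuous on these controls.

**Lemma 2.5** *Assume (1.1) and let $\varepsilon>0$. There are functions $\chi_\theta\in C\{M\}$, $0\le\theta\le1$, such that*

*(a) $\chi_0=0$, $\chi_1=1$, and $\chi_\theta\le\chi_{\theta'}$ for $\theta\le\theta'$;*

*(b) $\chi_\theta(t)=1$ for $t\le\theta-\varepsilon$, and $\chi_\theta(t)=0$ for $t\ge\theta+\varepsilon$;*

*(c) $\theta\mapsto\chi_\theta$ is $\rho$-continuous.*

PROOF. Put $|\phi|_B:=\sup_k\|\phi^{(k)}\|_\infty/(B^kM_k)$ and $\|\phi\|:=|\phi|_1$. The functions with $\|\phi\|<\infty$ form a Banach space contained in $C\{M\}$. Since $M_iM_{k-i}\le M_k$, the Leibniz rule gives

$$|\phi\psi|_{B+B'}\le|\phi|_B\,|\psi|_{B'}.\tag{2.4}$$

*Step 1: partitions of unity.* For any $B>0$ and integer $L\ge2$ there are $\psi_1,\dots,\psi_L\ge0$ on $T$, with sum $1$, such that $|\psi_l|_B<\infty$ and $\psi_l$ vanishes outside $[(l-1)/L,(l+1)/L]$.

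To see this, put $a_0:=\eta$ and $a_k:=\min(\eta,2M_{k-1}/(BM_k))$. This sequence is nonincreasing, and by (1.1) its sum is less than $1/L$ for small $\eta$. By [9, Theorem 1.3.5], the infinite convolution $\zeta$ of the functions $a_k^{-1}1_{[0,a_k]}$ is a smooth probability density, supported in $[0,1/L]$, with

$$|\zeta^{(k)}|\le2^k/(a_0\cdots a_k)\le cB^kM_k.$$

The last inequality holds because $a_k=2M_{k-1}/(BM_k)$ for large $k$. Now convolve $\zeta$ with the indicators of the $L$ intervals into which the points $1/L,\dots,(L-1)/L$ divide $\mathbb R$.

*Step 2: repeated splitting.* At stage $j$ we shall divide the parameter interval $[0,1]$ into closed intervals $Q$ of equal length. Each carries a function $\phi_Q\ge0$ with $|\phi_Q|_{1-2^{-j}}<\infty$, and $\sum_Q\phi_Q=1$.

For stage 1 use Step 1 with $B=1/2$ and $2/L<\varepsilon$, and let $[(l-1)/L,l/L]$ carry $\psi_l$.

Given stage $j$, take a new partition from Step 1, with $B=2^{-j-1}$ and $2/L\le2^{-j-1}$. By (2.4), $|\phi_Q\psi_l|_{1-2^{-j-1}}$ is finite. So there is an integer $N$ with

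$$\frac1N\sum_{l=1}^L\|\phi_Q\psi_l\|\le2^{-j-1}\quad\text{for all $Q$ of stage } j.$$

Divide each $Q$ into $NL$ equal intervals. From left to right, let them carry the list

$$\phi_Q\psi_1/N,\ \dots,\ \phi_Q\psi_L/N,$$

repeated $N$ times. These functions sum to $\phi_Q$. At every stage $j\ge2$, each $\phi_Q$ has norm at most $2^{-j}$ and vanishes outside an interval of length $2^{-j}$.

*Step 3: the limit.* Let $\chi_\theta^j$ be the sum of the $\phi_Q$ of stage $j$ with $Q\subset[0,\theta]$. Because of the order chosen in Step 2, the difference $\chi^{j+1}_\theta-\chi^j_\theta$ is zero or has the form

$$\frac iN\phi_Q+\frac1N\sum_{l\le l_0}\phi_Q\psi_l,\qquad 0\le i<N,$$

for a single $Q$ of stage $j$. For $j\ge2$ its norm is at most $2^{-j}+2^{-j-1}$. Hence $\chi_\theta^j$ converges in norm to some $\chi_\theta\in C\{M\}$, and (a) passes to the limit.

At the endpoints $\theta$ of the intervals of stage $j$ we have $\chi_\theta=\chi^j_\theta$. So for $\theta$ in the $l$-th interval of stage 1, with the partition of that stage,

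$$\sum_{i<l}\psi_i\le\chi_\theta\le\sum_{i\le l}\psi_i.$$

This gives (b). Finally, fix $j\ge2$. If $\theta\le\theta'$ are close enough, they lie in the union of two adjacent intervals $Q,Q'$ of stage $j$, and

$$0\le\chi_{\theta'}-\chi_\theta\le\phi_Q+\phi_{Q'}.\tag{2.5}$$

Thus $\rho(\chi_\theta,\chi_{\theta'})\le2^{1-j}$, which proves (c). Q.E.D.

From now until the end of section 3, $\mathcal U$ is smoothly decomposable. Let $\Delta$ be the simplex of probability vectors $(\alpha_0,\dots,\alpha_J)$.

**Lemma 2.6** *For $u_0,\dots,u_J\in\mathcal U$ there are $\rho$-continuous maps $\Phi_k:\Delta\to\mathcal U$ with $\Phi_k(\alpha)(t)\in\operatorname{co}\{u_0(t),\dots,u_J(t)\}$, such that for every admissible $f$*

$$\lim_{k\to\infty}\ \sup_{\alpha\in\Delta,\ \tau\in T}\Big|\int_0^\tau\Big[f(t,\Phi_k(\alpha)(t))-\sum_j\alpha_jf(t,u_j(t))\Big]dt\Big|=0.$$

PROOF. Apply Lemma 2.5 with $\varepsilon=k^{-2}$. For $0\le i<k$ and $0\le j\le J+1$ let $\theta_{i,j}:=(i+\sum_{l<j}\alpha_l)/k$. Put

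$$\phi_j:=\sum_i(\chi_{\theta_{i,j+1}}-\chi_{\theta_{i,j}}),\qquad\Phi_k(\alpha):=\sum_{j=0}^J\phi_ju_j.$$

By (a) the $\phi_j$ form a partition of unity, so $\Phi_k(\alpha)\in\mathcal U$. By (c) the map $\Phi_k$ is $\rho$-continuous.

Let $A_j:=\bigcup_i[\theta_{i,j},\theta_{i,j+1})$. By (b), outside a set of measure at most $2(J+2)/k$ we have $\Phi_k(\alpha)=u_j$ on each $A_j$. By (2.1), the exceptional set contributes uniformly little to the integral. It remains to check that for $h\in L^1$

$$\int_0^\tau(1_{A_j}-\alpha_j)h\,dt\to0\quad\text{uniformly in }\alpha,\tau.$$

When $h$ is the indicator of an interval, the integral has modulus at most $2/k$. The general case follows by density of step functions. Q.E.D.

**Lemma 2.7** *If $\ell$ is real and admissible and $\hat u$ minimizes $I_\ell$ over $\mathcal U$, then (2.3) holds.*

PROOF. Let $v\in\mathcal U$, $\theta<\theta'$ and $\phi:=\chi_{\theta'}-\chi_\theta$. Compare $\hat u$ with $\phi v+(1-\phi)\hat u$, and let $\varepsilon\to0$ in Lemma 2.5. This gives $\int_\theta^{\theta'}[\ell(t,v(t))-\ell(t,\hat u(t))]\,dt\ge0$. The interval is arbitrary. Q.E.D.

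We use Brouwer's theorem in the following form. Let $\mathbb B$ be the closed ball of radius $\beta$ about $0$ in a Euclidean space $V$. If $G:\mathbb B\to V$ is continuous and $|G(\xi)-\xi|\le\beta$, then $G$ has a zero, since $\xi\mapsto\xi-G(\xi)$ has a fixed point.

PROOF OF THEOREM 2.2. Let $R:=I_f(\mathcal U)$, let $z\in\operatorname{ri}\operatorname{co}R$, and put $V:=\operatorname{aff}R-z$. Some simplex in $\operatorname{co}R$ contains $z+\mathbb B$, for a ball $\mathbb B\subset V$ of radius $\beta>0$. Write its vertices as convex combinations of points of $R$. Barycentric coordinates then give $u_0,\dots,u_J\in\mathcal U$ and a continuous $\alpha:\mathbb B\to\Delta$ with

$$\sum_j\alpha_j(\xi)I_f(u_j)=z+\xi.\tag{2.6}$$

By Lemma 2.6 the map $G(\xi):=I_f(\Phi_k(\alpha(\xi)))-z\in V$ is continuous, and $|G(\xi)-\xi|\le\beta$ for large $k$. It has a zero, so $z\in R$. Q.E.D.

PROOF OF THEOREM 2.3. Put $f:=(f_0,\dots,f_m)$, $R:=I_f(\mathcal U)$, $\gamma:=(I_{f_0}(\hat u),\gamma_1,\dots,\gamma_m)$ and

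$$K:=\{q\in\mathbb R^{m+1}:q_i<0\text{ for }0\le i\le m',\ q_i=0\text{ for }i>m'\}.$$

By optimality, $R$ misses $\gamma+K$. By Theorem 2.2, so does the convex set $\operatorname{ri}\operatorname{co}R$, whose closure contains $R$. Separation gives $\lambda\ne0$ with $\lambda\cdot z\ge\lambda\cdot(\gamma+q)$ for all $z\in R$, $q\in K$.

It follows that $\lambda_0,\dots,\lambda_{m'}\ge0$ and that $\lambda\cdot z\ge\lambda\cdot\gamma$ on $R$. Taking $z=I_f(\hat u)$ and using feasibility, we obtain (2.2). Hence $\hat u$ minimizes $I_\ell$, and Lemma 2.7 gives (2.3). Q.E.D.

## 3 Optimality characterization for smooth controls

In (2.3) the null set depends on $v$. The *$s$-minimum principle* of [2] is the stronger statement

$$\hat u(t)\in\operatorname{argmin}_{s\in S}\ell(t,s)\quad\text{for a.e. }t.\tag{3.1}$$

We recover it under either of two hypotheses.

(A) $\mathcal U$ contains all continuous functions from $T$ to $S$.

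(B) $\mathcal U$ contains the constant functions with values in $S$, and $f_i(t,s)=h_i(x(t),s)$. Here $x$ is a measurable map into a separable metric space, and each $h_i(\cdot,s)$ is continuous.

Hypothesis (B) allows all admissible finite sums of products $\phi(t)\psi(s)$, with $\phi$ measurable and $\psi$ Borel.

Some such hypothesis is needed. Let $w$ be continuous and nowhere approximately differentiable, as almost every Brownian path is. For $m=0$ and $f_0(t,s)=-1_{\{s=w(t)\}}$, every $C^1$ control is optimal in $C^1$, and none satisfies (3.1).

The *integrand constraint qualification* (ICQ) of [2] requires that no element of $\mathcal U$ satisfy (3.1) for a nonzero $\lambda\in\{0\}\times\mathbb R_+^{m'}\times\mathbb R^{m-m'}$.

**Theorem 3.1 (Kuhn–Tucker type duality)** *Let $\mathcal U$ be smoothly decomposable and the $f_i$ admissible. Assume the ICQ, and either (A) or (B). For feasible $\hat u\in\mathcal U$ the following are equivalent:*

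*(a) $\hat u$ solves $(P_L)$.*

*(b) (2.2) and (3.1) hold for some $\lambda\in\{1\}\times\mathbb R_+^{m'}\times\mathbb R^{m-m'}$.*

*(c) $\hat u$ is optimal among all feasible measurable $u:T\to S$ for which the $f_i(\cdot,u(\cdot))$ are integrable.*

PROOF. Integration of (3.1), together with (2.2), gives (b)$\Rightarrow$(c). Clearly (c)$\Rightarrow$(a). For (a)$\Rightarrow$(b), take $\lambda$ from Theorem 2.3. It suffices to prove (3.1), because the ICQ then forces $\lambda_0>0$.

Assume (A), and suppose that (3.1) fails. The measurable projection and selection theorems [5, III.22–23] give a measurable $v$ with $\ell(t,v(t))<\ell(t,\hat u(t))$ on a set of positive measure. By Lusin's theorem, the restriction of $v$ to some compact subset of positive measure is continuous. Since $S$ is convex, this restriction extends to a continuous map from $T$ to $S$. That contradicts (2.3).

Assume (B), and put $h:=\sum_i\lambda_ih_i$. For each rational $q$, countably many of the open sets $\{h(\cdot,s)<q\}$, $s\in S$, have the same union as all of them. So there is a countable $S_0\subset S$ with $\inf_S\ell(t,\cdot)=\inf_{S_0}\ell(t,\cdot)$ for all $t$. Apply (2.3) to the constants in $S_0$. Q.E.D.

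As in [2], the equivalence of (a) and (b) yields existence criteria. Here is one for a quantized version of the problem of Kaiser treated there.

**Example 3.2** *Let $\phi>0$ be integrable, and consider*

$$\inf_{u\in C^\infty[0,1]}\Big\{\int_0^1\phi\sqrt{1+u^2}\,dt:\int_0^1\lfloor u\rfloor\,dt=\gamma\Big\}.$$

*The ICQ and (B) hold. A minimizer of $s\mapsto\phi(t)\sqrt{1+s^2}+\lambda_1\lfloor s\rfloor$ must be a nonnegative integer, so an optimal control must be the constant $\gamma$. Put $c_j:=\sqrt{1+j^2}-\sqrt{1+(j-1)^2}$. An integer $\gamma\ge1$ is a minimizer exactly when $c_\gamma\phi(t)\le-\lambda_1\le c_{\gamma+1}\phi(t)$. Hence an optimal control exists if and only if either $\gamma=0$, or $\gamma$ is a positive integer with*

$$c_\gamma\operatorname{ess\,sup}\phi\le c_{\gamma+1}\operatorname{ess\,inf}\phi.$$

The variations of Lemma 2.6 do not depend on the integrand, so they also apply to nonlinear dynamics. Let $F:T\times\mathbb R^n\times S\to\mathbb R^n$ be measurable in $(t,s)$ and $C^1$ in the state $y$. Suppose that for each hull as in (2.1) there is $a\in L^1$ with

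$$|F(t,0,s)|+|F_y(t,y,s)|\le a(t)\quad\text{for all $y$ and all $s$ in the hull.}\tag{3.2}$$

Let $y_u$ solve $\dot y=F(t,y,u(t))$, $y(0)=0$. Let $g=(g_0,\dots,g_m):\mathbb R^n\to\mathbb R^{m+1}$ be $C^1$.

**Theorem 3.3 (Pontryagin type principle)** *Let $\mathcal U$ be smoothly decomposable and let $F,g$ be as above. Suppose that $\hat u$ minimizes $g_0(y_u(1))$ over $\mathcal U$ subject to $g_i(y_u(1))\bowtie0$, $i=1,\dots,m$. Put $\hat y:=y_{\hat u}$. Then there is a nonzero $\lambda\in\mathbb R_+^{m'+1}\times\mathbb R^{m-m'}$, with $\lambda_ig_i(\hat y(1))=0$ for $1\le i\le m'$, such that the row vector solution of*

$$\dot p=-pF_y(t,\hat y,\hat u),\qquad p(1)=\lambda^{\top}g'(\hat y(1))$$

*satisfies, for every $v\in\mathcal U$,*

$$p(t)F(t,\hat y(t),\hat u(t))\le p(t)F(t,\hat y(t),v(t))\quad\text{a.e.}$$

PROOF. We may assume $g_0(\hat y(1))=0$. Put $\hat g:=g(\hat y(1))$. Let $P$ be the matrix solution of $\dot P=-PF_y(t,\hat y,\hat u)$, $P(1)=g'(\hat y(1))$. The integrand

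$$f(t,s):=P(t)\,[F(t,\hat y(t),s)-F(t,\hat y(t),\hat u(t))]$$

is admissible, and $0\in R:=I_f(\mathcal U)$. Let $K$ be as in the proof of Theorem 2.3. If $0$ is not interior to $\hat g+\operatorname{co}R-K$, then separation and Lemma 2.7 give the assertion, just as in that proof.

Suppose that $0$ is interior. As for (2.6), we find a ball $\mathbb B\subset\mathbb R^{m+1}$ of radius $\beta$, controls $u_0=\hat u,u_1,\dots,u_J$, and continuous maps $\alpha:\mathbb B\to\Delta$ and $q:\mathbb B\to K$ with

$$\hat g+\sum_j\alpha_j(\xi)I_f(u_j)-q(\xi)=\xi.$$

For $\alpha\in\Delta$ let $y^\alpha$ solve $\dot y=\sum_j\alpha_jF(t,y,u_j)$, $y(0)=0$. For $0<c<1$ put

$$\alpha^c:=(1-c)(1,0,\dots,0)+c\,\alpha(\xi),\qquad q^c:=(1-c)\hat g+c\,q(\xi)\in K.$$

Gronwall's inequality gives $\|y^{\alpha^c}-\hat y\|_\infty=O(c)$. Integrate the derivative of $P(y^{\alpha^c}-\hat y)$ and use dominated convergence. Uniformly in $\xi$, this yields

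$$g(y^{\alpha^c}(1))=\hat g+c\sum_j\alpha_j(\xi)I_f(u_j)+o(c)=q^c+c\,\xi+o(c).$$

Fix $c$ so that the remainder is at most $c\beta/2$.

By Gronwall's inequality again, $\alpha\mapsto y_{\Phi_k(\alpha)}$ is continuous, and

$$\|y_{\Phi_k(\alpha)}-y^\alpha\|_\infty\le C\sup_\tau\Big|\int_0^\tau\Big[F(t,y^\alpha,\Phi_k(\alpha))-\sum_j\alpha_jF(t,y^\alpha,u_j)\Big]dt\Big|.$$

The $y^\alpha$ form a relatively compact set of continuous functions. Applying Lemma 2.6 to finite nets of this set and using (3.2), we see that the right side tends to $0$ uniformly in $\alpha$.

For large $k$, the continuous map $G(\xi):=[g(y_{\Phi_k(\alpha^c)}(1))-q^c]/c$ therefore satisfies $|G(\xi)-\xi|\le\beta$. A zero of $G$ gives $u\in\mathcal U$ with $g(y_u(1))\in K$. This contradicts the optimality of $\hat u$. Q.E.D.

## 4 Limits of the duality results

PROOF OF THEOREM 1.2. The class $C\{M\}$ is $\sigma$-compact in $C^\infty[0,1]$, and $I_f$ is Borel by Fubini's theorem. So every range is a nonempty bounded Suslin set. Under (1.1), Theorems 2.2 and 2.3 give near convexity and multipliers.

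Conversely, let $R$ be a nonempty bounded Suslin set, nearly convex in case (i). There is a Borel map $h$ from the middle-thirds Cantor set $E$ onto $R$; see [11]. Choose $z_0\in R$, with $z_0\in\operatorname{ri}\operatorname{co}R$ in case (i). Define $f(t,s):=h(s)$ for $s\in E$, and $f(t,s):=z_0$ otherwise. The constant controls produce exactly the points of $R$. It remains to show that $I_f(u)\in R$ for nonconstant $u$.

In case (i), the set $\{u\notin E\}$ is nonempty and open, so it has measure $c>0$. Thus $I_f(u)=cz_0+(1-c)z$ with $z\in\overline{\operatorname{co}}\,R$. This point lies in $\operatorname{ri}\operatorname{co}R\subset R$.

In case (ii), $u'$ has finitely many zeros, since at an accumulation point $t_0$ the function $u-u(t_0)$ would vanish to infinite order. Hence $u^{-1}(E)$ is a null set, and $I_f(u)=z_0$.

Finally, in case (ii) let $(I_{f_0},I_{f_1})$ have range $\{(1,0),(0,1),(0,-1)\}$, and take $\gamma_1=0$. The optimal value is $1$, and it is attained. A multiplier would satisfy $0\le\lambda_0\le-|\lambda_1|$, which forces $\lambda=0$. Q.E.D.

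The classical needle variation $\theta\mapsto1_{[0,\theta)}$ makes $I_f$ Lipschitz in $\theta$ for every bounded $f$, whereas Lemma 2.5 gives only continuity. This loss cannot be avoided. Write $C^r:=C^{k,\sigma}[0,1]$ for $r=k+\sigma$, with $k\ge0$ an integer and $0<\sigma\le1$. Call a map $[0,1]\ni\theta\mapsto u_\theta$ a *$\kappa$-variation* if $\theta\mapsto I_f(u_\theta)$ is Hölder continuous with exponent $\kappa>0$ for every bounded Borel $f$.

**Theorem 4.1** *(i) If $\kappa<1/(1+r)$, there is a $\kappa$-variation in $C^r$ from $0$ to $1$.*

*(ii) If $\kappa>1/(1+r)$, every $\kappa$-variation in $C^r$ is constant. In particular, $C^\infty$ contains no nonconstant $\kappa$-variation for any $\kappa>0$.*

We make no claim about $\kappa=1/(1+r)$.

PROOF. (i) Fix a nonnegative $\psi\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. For an integer $b\ge2$ put $L:=2b+1$ and $N:=\lceil2b^r\rceil$. Carry out the splitting of Lemma 2.5, starting from the function $1$ at stage $0$, with the functions

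$$\phi_Q(t)=N^{-j}\prod_{l=1}^j\psi(b^lt-i_l)$$

at stage $j$. Here $i_0=0$, and $i_{j+1}$ runs through the $L$ integers with $|i_{j+1}-bi_j|\le b$. The corresponding translates sum to $1$ wherever $\phi_Q\ne0$.

The Leibniz rule gives $\|\phi_Q^{(l)}\|_\infty\le CN^{-j}b^{jl}$ for $l\le k+1$, with $C$ independent of $j$. By interpolation, $\|\phi_Q\|_{C^r}\le C'N^{-j}b^{jr}\le C'2^{-j}$. Since $\chi_\theta^{j+1}-\chi_\theta^j$ is a sum of at most $LN$ functions of stage $j+1$, the limit $\chi_\theta$ exists in $C^r$.

By (2.5), $|\theta-\theta'|\le(LN)^{-j}$ implies $\rho(\chi_\theta,\chi_{\theta'})\le4b^{-j}$. So we have a variation with exponent $\log b/\log(LN)$. This tends to $1/(1+r)$ as $b\to\infty$.

(ii) We first show that

$$\|w\|_{L^1}\le C\|w\|_{C^r}\,\rho(w,0)^{1+r}\quad\text{for }w\in C^r.\tag{4.1}$$

We may assume $\eta:=\rho(w,0)<1$. The derivatives of $w$ up to order $k$ vanish at the density points of $\{w=0\}$. Every $t$ has distance at most $\eta$ from the set of these points. Taylor's formula gives $\|w\|_\infty\le C\|w\|_{C^r}\eta^r$, and (4.1) follows.

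Let $(u_\theta)$ be a $\kappa$-variation. By the uniform boundedness principle, the Hölder constants are bounded for $|f|\le1$. Taking $f(t,s)=1_{\{s=u_\theta(t)\}}$ gives $\rho(u_\theta,u_{\theta'})\le C|\theta-\theta'|^\kappa$.

Let $Z$ be the closed set of parameters at which $u_\theta$ is not locally constant, and suppose $Z\neq\emptyset$. The sets $\{\theta:\|u_\theta\|_{C^r}\le j\}$ are closed, by the Arzelà–Ascoli theorem. Baire's theorem gives a relatively open interval $W$ that meets $Z$ and on whose intersection with $Z$ the norms are bounded. Each component of $W\setminus Z$ has an endpoint in $W\cap Z$, and $u_\theta$ is constant on its closure. So the norms are bounded on all of $W$.

Now (4.1) gives $\|u_\theta-u_{\theta'}\|_{L^1}\le C|\theta-\theta'|^{\kappa(1+r)}$ on $W$. The exponent exceeds $1$, so $u_\theta$ is constant on $W$. This contradicts $W\cap Z\ne\emptyset$. Q.E.D.

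The next two examples concern the hypotheses of section 2.

**Example 4.2** *Let $\mathcal U$ be the space of step functions with jumps at dyadic rationals. Alternating two controls on short dyadic intervals shows that $I_f(\mathcal U)$ has convex closure for every bounded $f$. Nevertheless duality fails. Take*

$$f_0:=1_{\{s=0\}},\qquad f_1:=\sqrt2\,1_{\{s>0\}}-1_{\{s<0\}},\qquad\gamma_1:=0.$$

*Since $\sqrt2$ is irrational, only $u=0$ is feasible. Comparison with the constants $\pm1$ gives $0\le\lambda_0\le\min(\sqrt2\lambda_1,-\lambda_1)$, so there is no multiplier.*

**Example 4.3** *Let $\mathcal U=C^\infty[0,1]$, $f_1(s):=s$ and $\gamma_1:=0$, with an equality constraint. Let $f_0(0):=0$ and $f_0(s):=|s|^{-1}-2$ for $s\ne0$. These data satisfy the integrability hypothesis of [2], but $f_0$ is not admissible. A feasible $u$ is Lipschitz and has a zero, so $I_{f_0}(u)=+\infty$ unless $u=0$. Thus $0$ is optimal. The constants $\pm1$ have cost $-1$, and again there is no multiplier.*

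The space in Example 4.2 lacks completeness. Our last result shows that the same failure cannot occur on a Fréchet space. No stability under partitions of unity is assumed.

**Theorem 4.4** *Let $(T,\mathcal T,\mu)$ be any probability space. Let $\mathcal U$ be a Fréchet space of classes of measurable $\mathbb R^d$-valued functions, in which convergence implies convergence in measure. Suppose that $I_f(\mathcal U)$ has convex closure for every bounded measurable $f:T\times\mathbb R^d\to\mathbb R^2$. Then $I_f(\mathcal U)$ is nearly convex for every $n$ and every bounded measurable $f:T\times\mathbb R^d\to\mathbb R^n$. Consequently, for bounded integrands, every optimal solution of $(P)$ over $\mathcal U$ has a multiplier.*

This applies, for instance, to the gradients of smooth maps on a cube. There the hypothesis is checked by joining potentials across thin slabs.

PROOF. Put $\nu(w):=\rho(w,0)$. Let $\|w\|:=\sum_k2^{-k}\min(1,p_k(w))$, where the $p_k$ are defining seminorms. Since $\nu$ is lower semicontinuous for convergence in measure, $D:=\|\cdot\|+\nu$ defines a complete invariant metric on $\mathcal U$.

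*Step 1: splitting.* For $f(t,s)=(1_{\{s\ne0\}},1_{\{s\ne w(t)\}})$ we have $I_f(v)=(\nu(v),\nu(w-v))$. By hypothesis, this vector comes arbitrarily close to $(\nu(w)/2,\nu(w)/2)$. Iterating, we obtain for every $\varepsilon>0$ a decomposition in $\mathcal U$ with

$$w=\sum_{k=1}^Lw_k,\qquad\nu(w_k)<\varepsilon,\qquad\sum_k\nu(w_k)<\nu(w)+\varepsilon.\tag{4.2}$$

*Step 2: each $w$ is joined to $0$ by a $\rho$-continuous path on which $\nu\le\nu(w)+3\varepsilon$.* Multiply $\|\cdot\|$ by a small constant, so that $\|w\|<\varepsilon$.

Given any $v\in\mathcal U$ and $\delta>0$, decompose $v$ as in (4.2) with tolerance $\delta/2$. Repeat the list $v_1/N,\dots,v_L/N$ a total of $N$ times. For large $N$, this writes $v$ as a sum whose terms have $D<\delta$ and whose partial sums have $D<D(v)+\delta$.

Apply this to $w$, then to each term, and so on, with $\delta_j:=2^{-j}\varepsilon$ at stage $j$. As in Lemma 2.5, the partial sums give step functions $\pi_j$ of $\theta\in[0,1]$. Their jumps have $D<\delta_j$, and $D(\pi_{j+1}-\pi_j)\le\delta_j+\delta_{j+1}$. They converge uniformly to a $D$-continuous path from $0$ to $w$, on which $D\le D(w)+2\varepsilon$.

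*Step 3: for $u,v\in\mathcal U$, a bounded $\mathbb R^l$-valued integrand $g$ and $\eta>0$, there is a $\rho$-continuous path $\pi$ from $u$ to $v$ with*

$$|I_g(\pi(\theta))-(1-\theta)I_g(u)-\theta I_g(v)|\le\eta\quad\text{for all }\theta.\tag{4.3}$$

Assume $|g|\le1$ and apply (4.2) to $w=v-u$. The vectors $x_k:=I_g(u+w_k)-I_g(u)$ have norm at most $2\varepsilon$. Let $e(t)$ count the indices $k$ with $w_k(t)\ne0$. Then $\int(e-1)^+d\mu<\varepsilon$. So for every index set $H$,

$$\Big|I_g\Big(u+\sum_{k\in H}w_k\Big)-I_g(u)-\sum_{k\in H}x_k\Big|\le\int_{\{e\ge2\}}(2+2e)\,d\mu\le6\varepsilon.$$

By the Steinitz lemma [8], vectors in the unit ball of $\mathbb R^l$ with sum zero can be ordered so that all partial sums have norm at most $l$. Apply it to the deviations of the $x_k$ from their mean.

In the resulting order, the points $u+\sum_{k\le i}w_k$ satisfy (4.3) at $\theta=i/L$ with error at most $(12+4l)\varepsilon$. Join consecutive points by the paths of Step 2. This adds an error $O(\varepsilon)$, since $\nu(w_k)<\varepsilon$ and $|I_g(v)-I_g(u)|\le2L\varepsilon$. Now take $\varepsilon$ small.

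*Step 4: exact attainment.* Let $|f|\le1$, $R:=I_f(\mathcal U)$ and $z\in\operatorname{ri}\operatorname{co}R$. Choose $u_0,\dots,u_J$ and $\alpha(\xi)$ as in (2.6), and fix $0<c<1$. By Step 3 the closure of $R$ is convex, so there is $u\in\mathcal U$ with $|I_f(u)-z|\le c^2$.

Choose paths $\pi_j$ from $u$ to $u_j$ successively, by Step 3 with $\eta=c^2$, and write $A_j(\theta):=\{\pi_j(\theta)\ne u\}$. When $\pi_j$ is to be chosen, the sets $A_i(\theta)$ with $i<j$ and $\theta\le c$ form a compact family for the metric $\mu(A\triangle A')$. Take a finite $c^2$-net in this family. Let $g$ have as components $f$, the function $1_{\{s\ne u(t)\}}$, and the functions $1_A(t)1_{\{s\ne u(t)\}}$ for $A$ in the net. Then (4.3) gives

$$\mu(A_j(\theta))\le2c,\qquad\mu(A_i(\theta)\cap A_j(\theta'))\le4c^2\qquad(i<j,\ \ \theta,\theta'\le c).$$

The map $\Phi(\xi):=u+\sum_j[\pi_j(c\alpha_j(\xi))-u]$ is $\rho$-continuous. By the overlap bound, (4.3) and (2.6),

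$$I_f(\Phi(\xi))=I_f(u)+c\sum_j\alpha_j(\xi)[I_f(u_j)-I_f(u)]+O(c^2)=z+c\,\xi+O(c^2).$$

The constants depend only on $J$. For small $c$, Brouwer's theorem gives a zero of $[I_f(\Phi(\xi))-z]/c$. Hence $z\in R$. Multipliers now follow by the separation argument in the proof of Theorem 2.3. Q.E.D.
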